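# Constraint-Induced Indecision in Nonlinear Opinion Dynamics with Many Options

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a cooperative group with heterogeneous hard constraints reaches a decision once attention has destabilized neutrality. In projection-constrained nonlinear opinion dynamics on a fixed connected, undirected, triangle-free graph, we give the agents independent, uniformly random constraint subspaces. Their common dimension is a sufficiently small fraction of the number of options. We assume that attention exceeds the group's threshold by a fixed factor, that an isolated agent would remain below its own threshold by a fixed factor, and that inputs are small. We prove that, with probability tending to one as the number of options grows, *every* equilibrium has a positive fraction of unstable directions. Almost every trajectory therefore fails to converge, even for two agents. For inputs below the saturation level, we derive a finite-dimensional necessary condition for a stable decision and show that it cannot be met at high attention.

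## I. Introduction

A robot team dividing tasks, or a social group weighing many issues, has to leave its undecided state and then settle somewhere. The Nonlinear Opinion Dynamics (NOD) framework [1], [2] accounts for both steps. Growing attention destabilizes neutrality, and stable decisions appear in its place. For unconstrained agents with uncoupled options on an undirected graph, settling is guaranteed by a Lyapunov function of Hopfield type [3].

Thota and Bizyaeva [4] added hard constraints to NOD by confining each agent's opinion to its own subspace. For rank-one constraints they established a pitchfork bifurcation, organized by a symmetric effective adjacency matrix. They left open the phenomena produced by constraints of higher rank and the response of such groups to distributed inputs. Their analysis is local, so it does not say whether the group has any stable decision farther from the bifurcation. We exhibit a regime in which it typically has none.

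The closest results concern random non-gradient systems. Crisanti and Sompolinsky [5] argued that asymmetric couplings destroy frozen states. For isotropic Gaussian vector fields, Garcia [6] and Ben Arous, Fyodorov and Khoruzhenko [7] used the Kac–Rice formula to find a phase without stable equilibria, called *absolute instability* in [7]. Recent work counts equilibria of random neural networks [8] and studies stable equilibria by replica methods [9], [10]. Here all communication weights are deterministic, symmetric and nonnegative, and asymmetry arises only from the combination of projection and saturation. The vector field is not Gaussian and has the block structure of a graph, so the elliptic-ensemble formulas behind [6], [7] are unavailable.

We make three contributions. They concern a fixed connected triangle-free graph, $m\to\infty$ options, and independent uniformly random constraint subspaces of dimension $k=\kappa m$, with $\kappa$ small. Write $u$ for attention, $d$ for damping, $\alpha$ for self-reinforcement and $\gamma$ for social influence.

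First, we locate the loss of neutrality asymptotically at
$$u_c=\frac{d}{\alpha+\gamma\Lambda\sqrt\kappa},\tag{1}$$
where $\Lambda$ is an explicit constant of the graph.

Second, we fix $1<R_1\le R_2$ and $\delta\in(0,1)$ and consider the range
$$R_1u_c\le u\le R_2u_c,\qquad u\alpha\le(1-\delta)d.\tag{2}$$
In this range the group leaves neutrality although an isolated agent would not. This requires $\alpha=O(\gamma\sqrt\kappa)$. Our main result is that, for sufficiently small $\kappa$ and inputs, all equilibria are unstable with probability tending to one (Corollary III.9.1).

Third, for inputs below saturation, we show that the amplitudes of a stable decision must lie near a solution of one scalar equation per agent and one spectral inequality (Theorem III.9). These conditions are incompatible when $R_1$ is large (Corollary III.9.2).

Section II collects the tools we use. Section III states the model and proves the results. Section IV gives examples, and Section V concludes.

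## II. Notation and Preliminaries

The graph $\mathcal G$ is fixed, undirected, unweighted, connected and triangle-free. It has $N\ge2$ nodes and adjacency matrix $A=(a_{il})$, and $i\sim l$ means $a_{il}=1$. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, $s_1\ge s_2\ge\cdots$ for singular values and $\operatorname{spr}$ for the spectral radius.

For a nonnegative matrix $X$ and a vector $w>0$, the relations $Xw\le w$, $Xw<w$ and $Xw>w$ imply $\operatorname{spr}X\le1$, $<1$ and $>1$, respectively. For nonnegative $X,Y$, the Cauchy–Schwarz inequality applied to matrix powers gives
$$\operatorname{spr}\big[\sqrt{X_{il}Y_{il}}\big]\le\sqrt{\operatorname{spr}X\,\operatorname{spr}Y}.\tag{3}$$

Except in the corollaries, limits are taken along sequences with $k\to\infty$ and $k/m\to0$. An event holds *with high probability* (w.h.p.) if it fails with probability $O(k^{-1/4})$. It is *negligible* if its probability is $O(e^{-Lk})$ for every $L$. Positive constants $c,C$ may change from line to line. The subexponential norm is $\|\cdot\|_{\psi_1}$.

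**Lemma II.1** (Bernstein's inequality and chaining [11]). *Let $X_1(t),\dots,X_m(t)$ be independent continuous processes on a subset of a ball of radius $R$ in $\mathbb R^n$, $n\le m$. Suppose $\|X_j(t)\|_{\psi_1}\le r\le R$ and $\|X_j(t)-X_j(t')\|_{\psi_1}\le\|t-t'\|$. Put $\ell=\log(3R/r)$. With probability at least $1-2e^{-n\ell}$,*
$$\sup_t\Big|\frac1m\sum_j\big(X_j(t)-\mathbb EX_j(t)\big)\Big|\le Cr\ell\sqrt{n/m}.$$

**Lemma II.2** ([12]). *A nonzero polynomial $Q$ of degree at most two in a Gaussian vector satisfies $\mathbb P(|Q|\le t\|Q\|_{L^2})\le C\sqrt t$, with $C$ absolute.*

**Lemma II.3** ([13]). *If $X$ is symmetric and $Y$ is arbitrary, their eigenvalues can be ordered so that $\sum_j|\lambda_j(X)-\lambda_j(Y)|^2\le2\|X-Y\|_F^2$.*

We also use *Gram concentration* [14]. Let $Y$ consist of boundedly many deterministic columns of norm $O(\sqrt m)$ and blocks $D\Xi$, where $D$ is deterministic with bounded norm and $\Xi$ is one of several independent standard Gaussian $m\times k$ matrices. For fixed $t>0$, the matrix $Y^TY/m$ is within $t$ of its mean outside an event of probability $e^{-c(t)m}$. Such an event is negligible.

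Let $W_{il}=W_{li}^T$, one per edge, and $G_{il}$, one per ordered adjacent pair, be independent $k\times k$ matrices with independent $\mathcal N(0,1/k)$ entries. They converge in $*$-moments to free circular elements $\mathsf w_{il}=\mathsf w_{li}^*$ and $\mathsf c_{il}$, with faithful trace $\tau$ [15]. We apply $\tau$ entrywise to matrices and put $\operatorname{Tr}\mathsf X=\sum_i\tau(\mathsf X_{ii})$. We need two standard rules from [15].

- *Integration by parts:* $\tau(\mathsf cQ)=(\tau\otimes\tau)(\partial_{\mathsf c^*}Q)$.
- *Dyson equation:* if $\mathsf X$ is a self-adjoint matrix, linear in these elements and their adjoints, and $X_0$ is a scalar matrix with positive imaginary part, then $R=\tau[(X_0-\mathsf X)^{-1}]$ satisfies $R^{-1}=X_0-\tau[\mathsf XR\mathsf X]$.

By Lehner's formula and strong convergence [16], the largest eigenvalue of $[a_{il}W_{il}]$ tends w.h.p. to
$$\Lambda=\min_{g>0}\max_i\Big(\frac1{g_i}+\sum_la_{il}g_l\Big),$$
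which is also the right edge of its limiting spectral distribution.

## III. NOD with Random Projection Constraints

Agent $i$ holds an opinion $\boldsymbol Z_i$ in a $k$-dimensional subspace $V_i\subset\mathbb R^m$ with orthogonal projection $P_i$. The model of [4] is
$$\dot{\boldsymbol Z}_i=P_i\Big[-d\boldsymbol Z_i+S\Big(u\alpha\boldsymbol Z_i+u\gamma\sum_la_{il}\boldsymbol Z_l\Big)+\mathbf b_i\Big]\tag{4}$$
on $V_1\times\dots\times V_N$. Here $d,u,\gamma>0$, $\alpha\ge0$, and the inputs $\mathbf b_i=(b_{ij})_j$ are deterministic.

The saturation $S$ acts entrywise. It is $C^2$, odd, increasing and bounded, with supremum $S_\infty$. We assume that $S'(0)=1$, that $S''$ is bounded, and that $\operatorname{sign}S''(z)=-\operatorname{sign}z$. Thus $0<S'\le1$ and $zS'(z)\to0$ as $z\to\infty$. An example is $\tanh$.

We take $V_i=\operatorname{range}\Xi_i$, where the $\Xi_i$ are independent standard Gaussian $m\times k$ matrices. The $V_i$ are then independent and uniformly distributed. Define
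$$\kappa=\frac km,\qquad\mu=\frac d{u\gamma\sqrt\kappa},\qquad\chi=\frac{u\alpha}d,$$
so that $u/u_c=\chi+\Lambda/\mu$.

**Proposition III.1** (Reduced Dynamics). *Write $u\gamma\boldsymbol Z_i=x_i=\Xi_iy_i$ and set*
$$h_i=\sum_la_{il}x_l+\chi\mu\sqrt\kappa\,x_i,\qquad f_i=S(h_i)+\mathbf b_i-\mu\sqrt\kappa\,x_i,\qquad F_i(y)=\frac{\Xi_i^Tf_i}{\sqrt{km}}.$$
*Then (4) becomes $B\dot y=(d/\mu)F(y)$, where $B$ is block diagonal with blocks $B_i=\Xi_i^T\Xi_i/m$. With $D_i=\operatorname{diag}S'(h_i)$, the Jacobian $J$ of $F$ has blocks*
$$J_{ii}=-\frac\mu m\Xi_i^T(I-\chi D_i)\Xi_i,\qquad J_{il}=\frac{a_{il}}{\sqrt{km}}\Xi_i^TD_i\Xi_l\quad(l\ne i).\tag{5}$$

*Proof.* Equation (4) reads $\Xi_i\dot y_i=u\gamma P_if_i$. Multiply by $\Xi_i^T/m$, and differentiate $F$ to obtain (5). ∎

The *amplitude* of agent $i$ is $q_i=\|y_i\|^2$, which is asymptotic to $(u\gamma)^2\|\boldsymbol Z_i\|^2/m$. We call $y$ *$\varepsilon$-unstable* if $B^{-1}J(y)$ has at least $\varepsilon k$ eigenvalues with real part at least $\varepsilon$.

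Until the corollaries, we work along a sequence of models satisfying the following assumption.

**(A)** We have $k\to\infty$, $\kappa\to0$ and $m\le k^{5/4}$. The parameters $\mu$ and $\chi$ converge in $(0,\infty)$ and $[0,1)$, respectively. The inputs satisfy $\limsup\max_{i,j}|b_{ij}|<S_\infty$ and $\|\mathbf b_i\|^2/m\to\beta_i^2$.

In limiting formulas, $\mu$ and $\chi$ denote the limits.

### A. Threshold and localization of equilibria

**Proposition III.2** (Gaussian Approximation). *In (5), let the $D_i$ be deterministic diagonal matrices with entries in $[0,1]$. Suppose that*
$$\tfrac1m\operatorname{tr}D_i\to\theta_i,\qquad\tfrac1m\operatorname{tr}D_i^2\to e_i,\qquad\tfrac1m\operatorname{tr}D_iD_l\to\theta_i\theta_l\quad(i\sim l).$$
*Put $\mu_i=\mu(1-\chi\theta_i)$ and $\sigma_i^2=e_i-\theta_i^2$. Then $J$ can be coupled with*
$$\hat J=\big[-\mu_i\delta_{il}I+a_{il}(\theta_iW_{il}+\sigma_iG_{il})\big]$$
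*so that $\{\|J-\hat J\|>t\}$ is negligible for every $t>0$. The same holds, with blocks of size $k-1$, if each $\Xi_i$ has $k-1$ independent columns that are standard Gaussian in a fixed hyperplane.*

*Proof.* Gram concentration handles the diagonal blocks. For the others, reveal $\Xi_1,\dots,\Xi_N$ in order. The blocks $J_{il}$ and $J_{li}^T$ with $l<i$, $l\sim i$, together form $\Xi_i^TY/\sqrt{km}$, where $Y=(D_i\Xi_l,D_l\Xi_l)_l$ is already known.

This matrix can be represented as $\Gamma(Y^T\Pi Y/m)^{1/2}$. Here $\Pi$ is the identity or the projection on the hyperplane, and $\Gamma$ has independent $\mathcal N(0,1/k)$ entries, independent of the past. By Gram concentration, $Y^T\Pi Y/m$ approaches
$$\bigoplus_l\begin{pmatrix}e_i&\theta_i\theta_l\\\theta_i\theta_l&e_l\end{pmatrix}\otimes I.\tag{6}$$
Replacing it by (6) produces the blocks of $\hat J$. The claim follows because $\mathbb P(\|\Gamma\|>L)\le e^{-cL^2k}$ for large $L$. ∎

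**Proposition III.3** (Loss of Neutrality). *Under (A), the following hold w.h.p.*

1. *$\|B-I\|\to0$, and $\|J(y)\|_F^2<C_0k$ for all $y$, for a constant $C_0$.*
2. *The largest eigenvalue of $B^{-1}J(0)$ tends to $\Lambda-\mu(1-\chi)$, which has the sign of $\lim u/u_c-1$.*
3. *If this limit is positive, there is $\varepsilon_0>0$ such that every $y$ with $\|y\|\le\varepsilon_0$ is $\varepsilon_0$-unstable.*

*Proof.* Gram concentration gives $B\to I$. For an edge $il$, let $K$ be the entrywise product of $\Xi_i\Xi_i^T$ and $\Xi_l\Xi_l^T$. W.h.p. all rows of all $\Xi_i$ have squared norm $(1+o(1))k$, so the diagonal of $K$ is at most $2k^2$. Summing over closed four-step walks, its off-diagonal part $K^\circ$ satisfies
$$\mathbb E\operatorname{tr}(K^\circ)^4=O(m^4k^2+m^3k^4)=O(k^{8-1/4}).$$
Hence $\|K\|\le3k^2$ w.h.p., and then
$$\|\Xi_i^T\operatorname{diag}(z)\Xi_l\|_F^2=z^TKz\le3k^2\|z\|^2\quad\text{for all }z.$$
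This proves part 1. Together with $\|X\|_F^2\le\|X\|\operatorname{tr}X$ for positive semidefinite $X$, used on the diagonal blocks, it also gives
$$\|J(y)-J(0)\|_F^2\le Ck\max_i\tfrac1m\operatorname{tr}(I-D_i)\le Ck\|y\|.\tag{7}$$

Part 2 is Proposition III.2 with $D_i=I$. If the limit is positive, the symmetric matrix $B^{-1/2}J(0)B^{-1/2}$ has at least $2ck$ eigenvalues above $2c$. By (7) and Lemma II.3, at most $ck$ of them move by more than $c$ when $\|y\|$ is small. This proves part 3. ∎

The next result bounds all equilibria. It also shows that no agent can remain nearly neutral while another is opinionated.

**Proposition III.4** (Localization). *Under (A), for every $r>0$ there are $r',R>0$ such that w.h.p. every equilibrium with $\|y\|\ge r$ satisfies $r'<\|y_i\|<R$ for all $i$.*

*Proof.* Let $\tilde F_i$ be $\Xi_i^TS(h_i)/\sqrt{km}$ minus its mean. Gaussian integration by parts gives
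$$F_i=-\mu B_iy_i+\chi\mu\,\vartheta_i(y)y_i+\tilde F_i(y)+\Xi_i^T\mathbf b_i/\sqrt{km},$$
where $\vartheta_i(y)=\mathbb ES'(h_{i1})\in[0,1]$ is Lipschitz. W.h.p. the last term has norm at most $2\beta_i+o(1)$.

Apply Lemma II.1 to $(\Xi_iw)_jS(h_{ij}(y))$, with $\|w\|=1$ and $\|y\|\le2^n$, for every $n\ge1$. The failure probabilities are summable, so w.h.p. $\|\tilde F_i(y)\|\le C\log(3+\|y\|)$ for all $y$. Since $\chi<1$, all equilibria lie in a fixed ball $\|y\|<R$.

Applying the lemma to differences of the same variables shows that, for fixed small $\eta$, w.h.p. on this ball
$$\|y-y'\|\le\eta\quad\Longrightarrow\quad\|F(y)-F(y')\|\le C\eta\log(1/\eta).\tag{8}$$

Fix $t>0$ and a nonempty proper set $I$ of agents. We claim that, for small $\eta=\eta(t)<t$, w.h.p. no equilibrium has $\|y_i\|\ge t$ on $I$ and $\|y_i\|\le\eta$ off $I$.

Take an $\eta$-net, of size at most $(C/\eta)^{k|I|}$, of the points of the ball that vanish off $I$ and have $\|y_i\|\ge t$ on $I$. By (8), such an equilibrium yields a net point with $\|F\|\le\eta':=C\eta\log(1/\eta)$. There are two cases.

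Suppose some $i\in I$ has $\beta_i=0$ and no neighbor in $I$. Then $|S(z)|\le|z|$ gives $y_i^TF_i\le-(1-\chi)\mu t^2+o(1)$ at every net point. This excludes $\|F\|\le\eta'$ for small $\eta$.

Otherwise, let $I'$ consist of $I$ and one outside neighbor of $I$. Each $i\in I'$ has $\beta_i>0$ or a neighbor in $I$. At a fixed net point, therefore, $\|f_i\|^2\ge cm$ for all $i\in I'$ outside an event of probability $e^{-cm}$, with $c$ independent of $\eta$. Given $x_1,\dots,x_N$, the components of the $F_i$ orthogonal to $y_i$ are independent Gaussians of variance $\|f_i\|^2/(km)$. The union bound over the net is thus
$$(C/\eta)^{k|I|}\big[(C\eta')^{(k-1)(|I|+1)}+e^{-cm}\big],$$
which is exponentially small for small $\eta$. The claim follows.

Finally, put $t_0=r/\sqrt N$ and $t_{n+1}=\eta(t_n)$. If $\max_i\|y_i\|\ge t_0$ and $\min_i\|y_i\|\le t_N$, one of the intervals $(t_{n+1},t_n)$, $n<N$, contains no $\|y_i\|$. The claim excludes this, so we may take $r'=t_N$. ∎

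### B. Counting nearly stable equilibria

For $q\in(0,\infty)^N$, put $v_i=\sum_la_{il}q_l$ and let $z_i\sim\mathcal N(0,v_i)$. Define
$$\theta_i=\mathbb ES'(z_i),\qquad e_i=\mathbb ES'(z_i)^2,\qquad p_i=\mathbb ES(z_i)^2+\beta_i^2,$$
$$\mu_i=\mu(1-\chi\theta_i),\qquad\sigma_i^2=e_i-\theta_i^2>0,\qquad T_{il}=a_{il}\theta_i\theta_l,\qquad\rho_i=\sqrt{q_i/p_i},$$
and, for $g>0$,
$$\Psi(g)=\sum_i(\mu_ig_i-\log g_i-1)-\tfrac12g^TTg.$$
Since $S$ is odd and nonlinear, the Cauchy–Schwarz inequality applied to $\mathbb E[z_iS(z_i)]=v_i\theta_i$ and the Gaussian Poincaré inequality give
$$v_i\theta_i^2<\mathbb ES(z_i)^2<v_ie_i.\tag{9}$$
The left inequality will force the amplitudes of a stable decision to solve a fixed-point equation. The right inequality will show that, without inputs, every solution corresponds to unstable equilibria.

Write $x^j=(x_{1j},\dots,x_{Nj})$ and $b^j=(b_{1j},\dots,b_{Nj})$. Call $x$ *typical for $q$* if the empirical law of the pairs $(x^j,b^j)$ is at quadratic Wasserstein distance less than $\epsilon_k$ from the product of $\mathcal N(0,\operatorname{diag}q)$ and the empirical law of the $b^j$.

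Lemma II.1 gives convergence for each bounded Lipschitz test function, uniformly over bounded $y$. The convergence $B\to I$ gives the same for second moments. We can therefore choose $\epsilon_k\to0$ so that w.h.p. $\|B-I\|<\epsilon_k$ and $x$ is typical at every $y$ with all $\|y_i\|\le R$.

Fix an open set $\mathcal K\subset(r'^2,R^2)^N$. Let $\mathcal O$ be the open set of pairs $(y,\Xi)$ for which

- $q\in\mathcal K$ and $x$ is typical for $q$;
- $\|B-I\|<\epsilon_k$ and $\|J\|_F^2<C_0k$;
- $y$ is not $\varepsilon$-unstable.

Let $n_\varepsilon$ count the equilibria in $\mathcal O$.

For typical $x$, let $\mathbb P_x$ be the following law. The vector $y_i$ has length $\sqrt{q_i}$ and points along the first coordinate axis. The first column of $\Xi_i$ is $x_i/\sqrt{q_i}$. Its other columns are independent standard Gaussian vectors in $f_i^\perp$. Conditioning on $x$ to recover Gaussianity follows Maillard, Ben Arous and Biroli [17].

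**Proposition III.5** (First Moment). *Uniformly in $\varepsilon$,*
$$\mathbb En_\varepsilon\le e^{o(k)}\sup_{q\in\mathcal K,\ x\text{ typical}}e^{-k\Psi(\rho)}\,\mathbb E_x\big[|\det J|\,\mathbf 1_{\mathcal O}\big].$$

*Proof.* By rotation invariance we may put each $y_i$ on the first axis. The first components of the $F_i$ then equal $\sum_j\phi_{ji}/\sqrt{q_ikm}$, where $\phi_{ji}=x_{ij}f_{ij}$. The vector $\phi_j\in\mathbb R^N$ depends only on $x^j$.

Fix a large $L$. On the box $\mathcal U=(L,L+1)^N$, the derivative of $\phi_j$ is close to the positive matrix $\operatorname{diag}(S_\infty+b_{ij})$. So $\phi_j$ is injective on $\mathcal U$, with Jacobian determinant bounded below. A typical $x$ has some $x^j\in\mathcal U$. The remaining components of $F_i$ are linear in the other columns of $\Xi_i$, and $f_i\neq0$.

Thus $\Xi\mapsto F(y)$ is a submersion on $\mathcal O$. Sard's theorem and the coarea formula give the Kac–Rice identity [18]
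$$\mathbb En_\varepsilon=\int\mathbb E\big[\delta_0(F(y))\,|\det J|\,\mathbf 1_{\mathcal O}\big]\,dy,$$
where $\delta_0$ is the Dirac mass.

Given $x$, the last $k-1$ components of $F_i$ are independent Gaussians of variance $(p_i+o(1))/k$. Conditioning them to vanish produces $\mathbb P_x$. Their density at zero, multiplied by the volume factor from polar coordinates, is
$$\exp\Big(k\sum_i\big(\tfrac12+\log\rho_i\big)+o(k)\Big).\tag{10}$$

For the first components, integrate out an $x^j$ lying in $\mathcal U$. Up to a polynomial factor, their contribution is at most
$$\max_j\mathbb P\Big(\Big\|\sum_{j'\ne j}\phi_{j'}\Big\|\le C\Big).\tag{11}$$
The $\phi_j$ are independent and uniformly subexponential. Gaussian integration by parts gives
$$\mathbb E\phi_{ji}=-\sqrt\kappa\,(\mu_iq_i+o(1)),\qquad\frac1m\sum_j\mathbb E\phi_{ji}\phi_{jl}=\delta_{il}q_ip_i+q_iq_lT_{il}+o(1).$$
Here triangle-freeness is used. Adjacent agents have disjoint neighborhoods, so $h_{ij}$ and $h_{lj}$ are independent in the limit.

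Apply Chernoff's bound with the vector $(\sqrt\kappa\,\rho_i/q_i)_i$. It bounds (11) by
$$\exp\Big(k\Big[-\sum_i\mu_i\rho_i+\frac N2+\frac12\rho^TT\rho\Big]+o(k)\Big).$$
The product of this with (10) is $e^{-k\Psi(\rho)+o(k)}$. All estimates are uniform in $q\in\mathcal K$. ∎

### C. Spectrum of the conditioned Jacobian

Fix a sequence of typical pairs $(q,x)$ with $q$ converging to a positive vector, and evaluate the quantities of Section III-B at the limit. Probabilities in this subsection refer to $\mathbb P_x$. For $t\in[0,1]$ and $\eta>0$, put
$$\mathsf J_t=\big[-\mu_i\delta_{il}+a_{il}(\theta_i\mathsf w_{il}+\sqrt t\,\sigma_i\mathsf c_{il})\big],$$
$$\Phi_\eta(\zeta)=\tfrac12\operatorname{Tr}\log\big(|\zeta-\mathsf J_1|^2+\eta^2\big),\qquad\Phi=\inf_{\eta>0}\Phi_\eta.$$

By typicality and triangle-freeness, Proposition III.2 applies after the first row and column of each block are deleted. Outside a negligible event, $B$ is close to $I$ and $\|J\|\le k$. By interlacing, the deletion changes
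$$L_\eta(\zeta)=\frac1{2k}\log\det\big(|\zeta B-J|^2+\eta^2\big)$$
by $o(1)$. For $\hat J$, Gaussian concentration bounds the probability of a fixed deviation of this quantity by $e^{-ck^2}$. A diagonal argument and equicontinuity in $(\zeta,\eta)$ now give events $\mathcal R$, with negligible complement, on which
$$L_\eta(\zeta)\to\Phi_\eta(\zeta)\quad\text{for every }\zeta\in\mathbb C,\ \eta>0.\tag{12}$$

The operator $\mathsf J_0$ is similar to the self-adjoint operator $[-\mu_i\delta_{il}+a_{il}\sqrt{\theta_i\theta_l}\,\mathsf w_{il}]$. Let $\nu_0$ be its spectral measure, of mass $N$, and define
$$H(\zeta)=\int\log|\zeta-\lambda|\,d\nu_0(\lambda).$$
A word containing some $\mathsf c_{il}$ but no $\mathsf c_{il}^*$ has zero trace. Therefore $\operatorname{Tr}\mathsf J_1^n=\operatorname{Tr}\mathsf J_0^n$ for all $n$. Expanding the logarithm shows that $\Phi=H$ for large $|\zeta|$.

**Lemma III.6** (Determinant at a Nearly Stable Point). *Suppose that $\varepsilon\to0$ and that $\mathcal O\cap\mathcal R$ is nonempty along the sequence. Then $\nu_0$ is supported in $(-\infty,0]$. For each $\zeta>0$, uniformly on $\mathcal O\cap\mathcal R$,*
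$$\max\{|\det J|,\ |\det(\zeta B-J)|\}\le e^{kH(\zeta)+o(k)}.\tag{13}$$

*Proof.* Take any sequence of outcomes in $\mathcal O\cap\mathcal R$, and give mass $1/k$ to each eigenvalue of $B^{-1}J$. The Frobenius bound gives these measures bounded second moments. Along a subsequence they converge to a measure $\nu$ of mass $N$ on $\{\operatorname{Re}\lambda\le0\}$.

Let $U(\zeta)=\int\log|\zeta-\lambda|\,d\nu(\lambda)$. The functions $k^{-1}\log|\det(\zeta B-J)|$ converge to $U$ in $L^1_{\rm loc}$, and their upper limit is at most $U$ everywhere. By (12), $U\le\Phi$ almost everywhere.

On a circle of large radius $r$, the mean of $U$ is at least $N\log r$, which is the mean of $H=\Phi$. Hence $U=H$ almost everywhere outside a disk. Both functions are harmonic in the two open quadrants of the right half-plane, so they agree there.

Taking distributional Laplacians shows that $\nu_0$ has no mass on $(0,\infty)$. Thus $U=H$ on the open right half-plane. Finally, $U(0)\le U(\zeta)$ for $\zeta>0$ because of the support of $\nu$. This proves (13). ∎

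Assume for the rest of this subsection that $\nu_0$ is supported in $(-\infty,0]$. For $\zeta>0$, the functions $g_i(\zeta)=\tau[(\zeta-\mathsf J_0)^{-1}]_{ii}$ are positive with negative derivative. The Dyson equation gives
$$\frac1{g_i}=\zeta+\mu_i-(Tg)_i,\qquad\operatorname{spr}\big(\operatorname{diag}(g_i^2)T\big)<1.\tag{14}$$
The inequality follows by differentiating the equation, since $-g_i'=g_i^2(1-(Tg')_i)$.

We have $H(\zeta)=\Psi(g(\zeta))+\zeta\sum_ig_i(\zeta)$, because both sides have derivative $\sum_ig_i$ and equal $N\log\zeta+o(1)$ at infinity. Also, (14) gives $T_{il}g_ig_l\le1$, and hence $\mu_ig_i\le N$. So $\bar g=\lim_{\zeta\downarrow0}g(\zeta)$ exists, and
$$\frac1{\bar g_i}=\mu_i-(T\bar g)_i,\qquad T\preceq\operatorname{diag}(\bar g_i^{-2}),\qquad H(0^+)=\Psi(\bar g).\tag{15}$$

The next two lemmas give a condition under which (13) is exponentially unlikely.

**Lemma III.7** (Excess Determinant). *If $\zeta>0$ and $\operatorname{spr}(\operatorname{diag}(g_i(\zeta)^2e_i)A)>1$, then $\Phi(\zeta)>H(\zeta)$.*

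*Proof.* Put $\mathsf M=\zeta-\mathsf J_t$, $\mathsf E=(\mathsf M^*\mathsf M+\eta^2)^{-1}$ and $\mathsf E'=(\mathsf M\mathsf M^*+\eta^2)^{-1}$. Define
$$w_i=\eta\,\tau(\mathsf E_{ii})>0,\qquad w_i'=\eta\,\tau(\mathsf E'_{ii})>0,\qquad\tilde g_i=\tau((\mathsf E\mathsf M^*)_{ii}).$$
The $\tilde g_i$ are real, being limits of traces of real matrices.

The variation of $\mathsf E\mathsf M^*$ with respect to $\mathsf M^*$ is $\eta^2\mathsf E\,(d\mathsf M^*)\,\mathsf E'$. Integration by parts therefore gives
$$\frac d{dt}\,\tfrac12\operatorname{Tr}\log(\mathsf M^*\mathsf M+\eta^2)=\tfrac12\sum_{i,l}a_{il}\sigma_i^2w_i'w_l\ge0.\tag{16}$$
At $t=0$ the differentiated quantity is at least $H(\zeta)$, by similarity invariance of the Fuglede–Kadison determinant. It is therefore bounded below for all $t$ and $\eta$. Consequently $\mathsf M$ and $\mathsf M^*$ have trivial kernels, and $\eta w_i'\to0$ as $\eta\to0$.

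Put $e_i^t=\theta_i^2+t\sigma_i^2$. Fix $t$ close enough to $1$ that $\operatorname{spr}(\operatorname{diag}(g_i^2e_i^t)A)>1$. By Fatou's lemma, it suffices to show that (16) has positive lower limit as $\eta\to0$ for each such $t$. Suppose instead that it tends to zero along a sequence.

Apply the Dyson equation to $\sqrt{-1}\left(\begin{smallmatrix}\eta&\mathsf M\\-\mathsf M^*&\eta\end{smallmatrix}\right)$. Resolvent entries between different agents have zero trace by sign symmetry, and we obtain
$$\begin{pmatrix}w_i'&-\tilde g_i\\\tilde g_i&w_i\end{pmatrix}^{-1}=\begin{pmatrix}X_i&\ell_i\\-\ell_i&X_i'\end{pmatrix},$$
where
$$\ell_i=\zeta+\mu_i-(T\tilde g)_i,\qquad X_i=\eta+e_i^t(Aw)_i,\qquad X_i'=\eta+\sum_la_{il}e_l^tw_l'.$$
Inverting this $2\times2$ matrix gives
$$w_i\ge\tilde g_i^2X_i,\qquad\tilde g_i\ell_i=1-w_i'X_i\to1.$$
The first relation implies
$$\operatorname{spr}\big(\operatorname{diag}(\tilde g_i^2e_i^t)A\big)\le1.\tag{17}$$
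Since $e_i^t\ge\theta_i^2$, it follows that $\operatorname{spr}(\operatorname{diag}(\tilde g_i^2)T)\le1$ and $T_{il}|\tilde g_i\tilde g_l|\le1$. The second relation then shows that $\tilde g$ is bounded. Any limit point, again called $\tilde g$, satisfies (17) and the equation in (14).

Subtracting the two equations gives $g-\tilde g=\operatorname{diag}(g_i\tilde g_i)\,T(g-\tilde g)$. By (3) and (14), $\operatorname{spr}(\operatorname{diag}|g_i\tilde g_i|\,T)<1$. Hence $\tilde g=g$, and (17) contradicts the choice of $t$. ∎

**Lemma III.8** (Lower Tail). *Let $\zeta>0$ and $a<\Phi(\zeta)$. Then $\mathbb P_x(|\det(\zeta B-J)|\le e^{ka})\le e^{-ck}$ for some $c>0$ and all large $k$.*

*Proof.* Put $M=\zeta B-J$. Its diagonal blocks are $\Xi_i^TE_i\Xi_i/m$, where $E_i=(\zeta+\mu)I-\chi\mu D_i\succeq\zeta I$.

Call a sequence of random matrices *tame* if, for some $C$, w.h.p. $s_r\le(Ck/r)^C$ for all $r$. By Weyl's inequalities, tameness is preserved by sums, products and taking blocks. The matrix $M$ is tame, since w.h.p. it is a bounded matrix plus one of rank at most $2N$ and norm $O(k)$. Steps 1–3 show that $M^{-1}$ is tame. They adapt block elimination [19] and the row-distance method [20].

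*Step 1: a Gram matrix.* Let
$$Y_i=\big(f_i,\ E_i\Xi_i,\ (D_i\Xi_l,D_l\Xi_l)_{l\sim i}\big).$$
We claim that w.h.p. $Y_i^TY_i/m\succeq cI$. By Gram concentration, the random columns are asymptotically orthogonal to the deterministic ones. Their Gram matrix is bounded below because $E_i\succeq\zeta I$ and the blocks in (6) are positive definite.

By typicality, the deterministic columns have asymptotically the Gram matrix of nonzero multiples of the functions
$$S(h_i)+b_i,\quad x_i(\zeta+\mu-\chi\mu S'(h_i)),\quad x_lS'(h_i),\quad x_lS'(h_l)\qquad(l\sim i).$$
Here $x\in\mathbb R^N$ is Gaussian, $h=Ax$, and $b_i$ is independent of $x$ and lies in a compact subset of $(-S_\infty,S_\infty)$. It suffices to prove linear independence for each fixed $b_i$.

In a linear relation, let $x_i\to\infty$. This shows that the second function has coefficient zero and that the terms $x_lS'(h_l)$ satisfy a relation on their own. Letting one $x_l\to\infty$ in the remaining relation removes the first function. Setting all neighbor coordinates but one to zero removes the others, since $S'>0$.

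*Step 2: one row at a time.* Choose a maximal matching of $\mathcal G$ and perform block Gaussian elimination on $M$. First pivot on the diagonal blocks of the unmatched agents. These agents are pairwise nonadjacent, so the pivots are the matrices $M_{ii}\succeq cI$. Then pivot successively at the positions $(i,l)$ and $(l,i)$ of each matched edge. By the block inverse formula, it suffices to prove inductively that each pivot has a tame inverse.

Let $\Sigma$ be the pivot at position $(i,l)$. Fix $j\ge2$, and let $\xi$ be column $j$ of $\Xi_i$. Condition on all other columns of all the $\Xi$'s. Condition also on the projection $\bar\xi$ of $\xi$ onto the span of the columns of $Y_i$ other than $E_i\xi$ and $D_i\Xi_l$. The remainder $\xi-\bar\xi$ is standard Gaussian in a subspace of codimension $O(k)$.

Only two parts of $M$ remain random: the diagonal entry $\lambda=\xi^TE_i\xi/m$, and row $j$ of $M_{il}$, which we call $\mathbf r$. Row $j$ of $\Sigma$ has the form
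$$\mathbf r+\lambda\mathbf w+\mathbf w',$$
where $\mathbf w$, $\mathbf w'$ and the other rows of $\Sigma$ are fixed.

By Step 1, $\mathbf r$ is Gaussian with covariance at least $(c/k)I$. We may also assume $\|\bar\xi\|\le2\sqrt m$. Both properties are determined by the conditioning, and w.h.p. they hold for all $j$ at once.

Let $\mathbf n$ be a fixed unit vector and put $t=\mathbf n\cdot\mathbf w$. The quadratic part of $\mathbf n\cdot(\mathbf r+\lambda\mathbf w+\mathbf w')$ has standard deviation at least $c|t|/\sqrt m$. Its linear part has standard deviation at least $c/\sqrt k-C|t|/\sqrt m$. These parts are uncorrelated, so the total standard deviation is at least $c/\sqrt k$. Lemma II.2 gives
$$\mathbb P\big(|\mathbf n\cdot(\mathbf r+\lambda\mathbf w+\mathbf w')|\le k^{-4}\big)\le Ck^{-7/4}.\tag{18}$$

*Step 3: singular values of a pivot.* By (18), w.h.p. every row $j\ge2$ of $\Sigma$ is at distance at least $k^{-4}$ from the span of the others. The same argument for the second column, using $Y_l$ and the first coordinate vector as $\mathbf n$, gives $|\Sigma_{12}|\ge k^{-4}$. By induction, $\|\Sigma\|\le k^C$.

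If $z$ is a unit vector and $s=\|z^T\Sigma\|$, these facts imply $|z_j|\le k^4s$ for $j\ge2$, and then $|z_1|\le k^Cs$. Therefore $\|\Sigma^{-1}\|\le k^C$.

For $\sqrt k\le r\le k/2$, delete the first $r$ rows of $\Sigma$. For each remaining row, the span of the other remaining rows and its vector $\mathbf w$ has codimension at least $r$. The row is at distance at least $c\sqrt{r/k}$ from this span, except with probability $e^{-r}$.

For a matrix with independent rows, the sum of the inverse squared singular values equals the sum of the inverse squared distances of each row from the span of the others. That sum is thus at most $Ck^2/r$. Interlacing gives $s_{2r}(\Sigma^{-1})\le Ck/r$. Together with the polynomial norm bound, this shows that $\Sigma^{-1}$ is tame.

*Step 4: concentration.* Since $M^{-1}$ is tame, w.h.p.
$$L_\eta(\zeta)-\frac1k\log|\det M|\le\frac12\int_0^N\log\big(1+\eta^2(C/t)^{2C}\big)\,dt.$$
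The right side tends to zero with $\eta$. By (12), for any $a'\in(a,\Phi(\zeta))$ we have $\log|\det M|\ge ka'$ w.h.p.

Now $\det M$ is a polynomial of degree at most two in each of the $N(k-1)$ independent Gaussian columns. Fix all columns but one. By Lemma II.2 and Chebyshev's inequality, the centered value of $\log|\det M|$ has $\psi_1$-norm bounded by an absolute constant. Jensen's inequality gives the same conditional bound for the differences of the Doob martingale. Bernstein's inequality for martingales yields
$$\mathbb P_x\big(\big|\log|\det M|-\mathbb E_x\log|\det M|\big|>tk\big)\le2e^{-ct^2k},\qquad0<t\le1.$$
Hence the mean is at least $ka'-o(k)$, and the lemma follows. ∎

### D. Absence of stable decisions

Let $\mathcal Q$ be the set of $q\in(0,\infty)^N$ satisfying
$$\frac1{\rho_i}=\mu_i-\sum_lT_{il}\rho_l\quad\text{for all }i,\tag{19a}$$
$$\operatorname{spr}\big(\operatorname{diag}(\rho_i^2e_i)A\big)\le1.\tag{19b}$$
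Condition (19b) is a network analogue of the de Almeida–Thouless condition [21]. The inequality in (14) is an analogue of Plefka's condition [22].

**Theorem III.9** (Necessary Condition for a Stable Decision). *Consider (4) on a connected triangle-free graph, with independent uniformly random constraint subspaces. Assume (A) and $\lim u/u_c>1$. For every $t>0$ there is $\varepsilon>0$ such that w.h.p. every equilibrium with $\operatorname{dist}(q,\mathcal Q)>t$ is $\varepsilon$-unstable. In particular, if $\mathcal Q$ is empty, then w.h.p. all equilibria are $\varepsilon$-unstable.*

*Proof.* Take $r=\varepsilon_0$ in Proposition III.4, and let $\mathcal K$ be the part of $(r'^2,R^2)^N$ at distance greater than $t$ from $\mathcal Q$. By Propositions III.3 and III.4, it suffices to find $\varepsilon\le\varepsilon_0$ with $\mathbb En_\varepsilon\le1/k$ eventually.

Suppose there is none. Then $\mathbb En_\varepsilon>1/k$ along a subsequence on which $\varepsilon\to0$. Proposition III.5 provides typical pairs $(q,x)$ such that
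$$\mathbb E_x\big[|\det J|\,\mathbf 1_{\mathcal O}\big]\ge e^{k\Psi(\rho)-o(k)}.$$
We may assume that $q$ converges to a positive vector outside $\mathcal Q$.

The Frobenius bound gives $|\det J|\le e^{Ck}$ on $\mathcal O$, so we may replace $\mathcal O$ by $\mathcal O\cap\mathcal R$. Lemma III.6 then applies. Letting $\zeta\downarrow0$ in (13) and using (15), we obtain
$$\Psi(\rho)\le\Psi(\bar g)+\liminf\frac1k\log\mathbb P_x(\mathcal O\cap\mathcal R).\tag{20}$$

We next show that $\Psi(\rho)>\Psi(\bar g)$ unless $\rho=\bar g$. The left inequality in (9) gives $\operatorname{diag}(\rho_i^2\theta_i^2)Aq<q$. Hence $T\preceq\operatorname{diag}(\rho_i^{-2})$.

Split $z=\rho-\bar g$ into its positive and negative parts $z_\pm$. Use the bound just obtained on $z_+$, and the bound in (15) on $z_-$. Since $T$ has nonnegative entries,
$$z^TTz\le z_+^TTz_++z_-^TTz_-\le\sum_i\frac{z_i^2}{\max(\rho_i,\bar g_i)^2}.$$
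On the other hand, the equation in (15) gives
$$\Psi(\rho)-\Psi(\bar g)=\sum_i\Big(\frac{\rho_i}{\bar g_i}-1-\log\frac{\rho_i}{\bar g_i}\Big)-\frac12z^TTz.$$
By Taylor's theorem, the $i$th summand strictly exceeds $z_i^2/(2\max(\rho_i,\bar g_i)^2)$ when $z_i\ne0$. This proves the assertion.

Thus (20) forces $\rho=\bar g$ and $\mathbb P_x(\mathcal O\cap\mathcal R)=e^{-o(k)}$. In particular, (19a) holds. Since $q\notin\mathcal Q$, condition (19b) fails.

Lemma III.7 therefore gives $\Phi(\zeta)>H(\zeta)$ for small $\zeta>0$. By (13) and Lemma III.8, $\mathbb P_x(\mathcal O\cap\mathcal R)\le e^{-ck}$. This is a contradiction. ∎

We now pass to a fixed rank fraction, with no reference to (A).

**Corollary III.9.1** (Constraint-Induced Indecision). *Fix a connected triangle-free graph with $N\ge2$, a saturation $S$, and numbers $1<R_1\le R_2$ and $\delta\in(0,1)$. There are $\kappa_0,b_0,\varepsilon>0$ with the following property. Let $m\to\infty$ with $k/m$ converging in $(0,\kappa_0]$, let the parameters satisfy (2), and let $|b_{ij}|\le b_0$. For independent uniformly random $k$-dimensional constraint subspaces, with probability tending to one:*

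1. *every equilibrium of (4) is $\varepsilon$-unstable, and so has at least $\varepsilon k$ eigenvalues with positive real part;*
2. *for Lebesgue-almost every initial state in $V_1\times\dots\times V_N$, the opinions have no limit as time tends to infinity.*

*Proof.* If all $\beta_i=0$, the right inequality in (9) gives $\operatorname{diag}(\rho_i^2e_i)Aq>q$. So (19b) fails for every $q$, and $\mathcal Q$ is empty.

Suppose part 1 fails with $\kappa_0=b_0=\varepsilon=1/n$, for every $n$. From the $n$th counterexample sequence, select one model with $k\ge n$, $k/m\le2/n$, $m\le k^{5/4}$ and failure probability at least $k^{-1/8}$. By (2), we have $\chi\le1-\delta$ and $\delta\le\Lambda/\mu\le R_2$. A subsequence of the selected models therefore satisfies (A), with all $\beta_i=0$ and $\lim u/u_c>1$. This contradicts Theorem III.9.

Part 2 follows by a standard argument [23]. Each equilibrium has a neighborhood in which every forward orbit that stays there lies on a center-stable manifold of positive codimension. Countably many such neighborhoods cover the equilibria. Any convergent trajectory starts in a preimage of one of these manifolds under an integer-time flow map. These preimages form a countable union of null sets. ∎

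**Corollary III.9.2** (Strong Inputs at High Attention). *There is $R_0=R_0(\mathcal G,S,\delta)$ such that, if $R_1\ge R_0$, Corollary III.9.1 holds with $b_0=(1-\delta)S_\infty$.*

*Proof.* A large $R_1$ forces $\mu$ to be small. By the preceding argument, it suffices to show that $\mathcal Q$ is then empty.

Let $q\in\mathcal Q$. Condition (19b) gives $\rho_i^2e_i\,\rho_l^2e_l\le1$ on every edge, and hence $T_{il}\rho_i\rho_l\le1$. By (19a), $1\le\mu_i\rho_i\le N$, so $1/\mu\le\rho_i\le N/(\delta\mu)$.

Since $p_i\le2S_\infty^2$, it follows that $q_i\le C/\mu^2$ and $v_i\le C/\mu^2$. For $\mu\le1$ we get $e_i\ge c\,\mathbb P(|z_i|\le1)\ge c\mu$. Thus $\rho_i^2e_i\ge c/\mu>1$ for all $i$ when $\mu$ is small, which contradicts the bound on edges. ∎

## IV. Examples

The following examples are analytic. The results cover all trees, all connected bipartite graphs, and rings with at least four agents. For a $\Delta$-regular graph, $\Lambda=2\sqrt\Delta$. For a star, $\Lambda=1+\sqrt{N-1}$.

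*Two agents.* Take $S=\tanh$, $d=\gamma=1$, $\alpha=\sqrt\kappa/4$ and no inputs. Then $u_c=4/(9\sqrt\kappa)$, while an isolated agent commits only beyond $u=4/\sqrt\kappa$. For small $\kappa$, Corollary III.9.1 applies to each choice of $u\sqrt\kappa\in[1/2,3]$. The two agents then almost never settle, although they communicate over a single cooperative edge.

*A shared constraint.* Suppose instead that all agents on a $\Delta$-regular graph share one subspace $V$, with projection $P$, and receive no input. Put $\lambda=\alpha+\gamma\Delta$. On consensus states, (4) is the gradient flow on $V$ of
$$\frac d2\|\boldsymbol Z\|^2-\sum_j\int_0^{Z_j}S(u\lambda z)\,dz.$$
If $u>u_c$ and $\kappa<1/4$, then $u\lambda>d$, so this function has a nonzero minimizer. The full Jacobian there is the symmetric matrix $-dI+u(\alpha I+\gamma A)\otimes PDP$, where $D=\operatorname{diag}S'(u\lambda\boldsymbol Z)$. Its largest eigenvalue occurs on consensus states and is therefore nonpositive. With the same graph, rank and parameters, a homogeneous group thus has a decision with no unstable direction.

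*Strong self-reinforcement.* Some restriction on $\alpha$ is necessary. For two unbiased agents with $\alpha=\gamma$ and $V_1\cap V_2=\{0\}$, the sum $\boldsymbol X=\boldsymbol Z_1+\boldsymbol Z_2$ determines the state and obeys
$$\dot{\boldsymbol X}=-d\boldsymbol X+(P_1+P_2)S(u\gamma\boldsymbol X).$$
This is a gradient flow on $V_1+V_2$ for the metric $(P_1+P_2)^{-1}$.

## V. Conclusion

Heterogeneous constraints can leave a cooperative group with no stable decision at all. We proved this for typical constraints of small relative rank, with many options, on every connected triangle-free graph, in the attention range (2) and with small inputs. At high attention, inputs bounded below the saturation level do not restore stability.

Several questions remain. The constant $\kappa_0$ is not explicit, and we have not shown that (19) is sufficient for a stable decision. We have also not determined whether the persistent motion is periodic or chaotic. Finally, triangles correlate the social signals of neighbors and can make the Jacobian more nearly symmetric. Whether enough clustering restores decisions is open.
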